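\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\E}[1]{\boldsymbol{E}\{#1\}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\Large When Do the Tail and the Density of an Elliptical Norm}
\vskip .4cm
\centerline{\Large Characterise the Gumbel Domain?}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Let $\X=AR\U$ be an elliptical random vector in $\R^d$, and let $m<d$ be the multiplicity of the largest eigenvalue of $AA^\top$. Hashorva (2010) states two asymptotic formulas, for the tail and for the density of $\norm{\X}$, when the radius $R$ is in the Gumbel max-domain of attraction with scaling function $w$. We ask whether these formulas are equivalent to the Gumbel condition. Assuming only $uw(u)\to\infty$, we prove that they imply it if $d-m=1$ or $3\le d-m\le 29$, and that they do not if $d-m=2$. For $d-m\ge30$ we obtain the Gumbel limit outside a thin set of thresholds, and without exceptions if $1/w$ is the mean excess function. In the other direction, the density formula turns out to be false in general. We determine exactly the matrices for which it always holds, and do the same for each derivative of the density. For unbounded $R$ the answer involves the multiplicity and the position of every positive eigenvalue.

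\medskip
{\it Key words and phrases: Elliptical distribution; Gumbel max-domain of attraction; Mercerian theorem; Mean excess function; Density convergence.}

\section{Introduction}
Consider an elliptical random vector $\X=AR\U$ in $\R^d$, $d\ge2$. Here $\U$ is uniform on the unit sphere, and $R>0$ is independent of $\U$, with distribution function $F$ and upper endpoint $x_F$. We scale $A$ so that $\Sigma=AA^\top$ has eigenvalues
$$1=\lambda_1=\cdots=\lambda_m>\lambda_{m+1}\ge\cdots\ge\lambda_d\ge0 .$$
Throughout $m<d$, since otherwise $\norm{\X}=R$. Write $H$ and $h$ for the distribution function and the density of $\norm{\X}$, and put $\Fb=1-F$, $\Hb=1-H$,
$$a:=\frac{d-m}2,\qquad C_*:=\prod_{j>m}(1-\lambda_j)^{-1/2},\qquad K:=2^aC_*\frac{\Gamma(d/2)}{\Gamma(m/2)}.$$
The Gumbel condition $F\in MDA(\Lambda,w)$ reads
\begin{equation}\label{G}
\lim_{u\uparrow x_F}\frac{\Fb(u+x/w(u))}{\Fb(u)}=e^{-x},\qquad x\in\R .
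\end{equation}
Extending a Gaussian result of H\"usler et al.\ (2002), Theorem 3.1 of Hashorva (2010) asserts that \eqref{G} implies, as $u\uparrow x_F$,
\begin{align}
\Hb(u)&\sim K\,(uw(u))^{-a}\,\Fb(u),\label{T}\\
h(u)&\sim w(u)\Hb(u).\label{D}
\end{align}
Our question is whether this pair of formulas is equivalent to \eqref{G}.

There is no evident reason for the formulas to imply \eqref{G}. Relation \eqref{D} merely names the hazard rate of the norm, and \eqref{T} then compares three quantities at a single threshold. Neither says how $w$ varies. The converse results of Hashorva and Pakes (2010, Theorem 4.1) and Hashorva (2015, Theorem 2.3) are of a different kind, since they assume that the scaled variable is already in the Gumbel domain. Closer in spirit are the Mercerian theorems of regular variation (Bingham et al.\ (1987), Chapter 5), the criterion of de Haan (1971) in terms of the first two moments of the excess, and the conditional moment criterion of Geluk (1996). For $d-m=4$ our problem reduces to de Haan's criterion. For other $d-m\ne2$ it leads to a nonlinear integral equation. We show that the converse holds for all $d-m\le29$ except $d-m=2$, where it is false. In higher codimension we prove it for the mean excess scaling, and in a weaker form for general $w$. The full statement for general $w$ and $d-m\ge30$ remains open.

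The direct implication also needs attention. The tail formula \eqref{T} is correct, but \eqref{D} can fail. This happens for every $\Sigma$ with $d=2$, and in each dimension for every non-singular equicorrelation matrix other than the identity. The radius in these examples can have a smooth density and the tail asymptotics of a Gaussian radius. The related density statements in Hashorva and Pakes (2010, Theorem 4.1) and Hashorva et al.\ (2010, Theorem 3.2(b)) therefore need a restriction as well. We give the necessary and sufficient condition on $\Sigma$, and extend \eqref{D} to derivatives of $h$. Maxima of the norms converge in total variation whether or not this condition holds.

Section 2 fixes notation and lists the known facts that we use. Section 3 contains the results and examples, and Section 4 the proofs.

\section{Preliminaries}
Let $g$ be the density of $S:=\norm{A\U}\in[0,1]$. Since $\norm{\X}=RS$,
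\begin{equation}\label{hform}
h(u)=\int_{(u,\infty)}g(u/r)\,r^{-1}\,dF(r).
\end{equation}
Derivatives of $g$ and $h$ are taken in the sense of distributions. Statements about $h$ and its derivatives, including \eqref{D}, are understood up to a Lebesgue null set. The letters $c,C$ denote positive constants that may change from line to line.

For $p\ge0$ put $M_p(u):=\E{(R-u)^p;R>u}$. The mean excess function is $e_F:=M_1/\Fb$. Under \eqref{G} we have $uw(u)\to\infty$ and $w(u+x/w(u))/w(u)\to1$ locally uniformly in $x$. Moreover $F$ is tail equivalent to a distribution with a $C^\infty$ density on $(0,x_F)$, and
\begin{equation}\label{momG}
M_p(u)\sim\Gamma(p+1)\,w(u)^{-p}\,\Fb(u);
\end{equation}
see Balkema and de Haan (1974), Berman (1992, Chapter 12) and Resnick (2008). If instead $x_F<\infty$ and $\Fb(x_F-\cdot)$ is regularly varying at $0$ with index $\gamma\ge0$, then bounded convergence gives
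\begin{equation}\label{momW}
M_p(u)\sim\frac{\Gamma(p+1)\Gamma(\gamma+1)}{\Gamma(\gamma+p+1)}(x_F-u)^p\,\Fb(u).
\end{equation}
For $\gamma>0$ this is the Weibull max-domain of attraction.

The Weyl integrals $\I^pf(y):=\Gamma(p)^{-1}\int_y^\infty(v-y)^{p-1}f(v)\,dv$, $p>0$, satisfy $\I^p\I^{p'}=\I^{p+p'}$ on non-negative functions and measures. We also use the Paley--Wiener theorem (Gripenberg et al.\ (1990), Chapter 2, Theorem 4.1): if $f\in L^1(0,\infty)$ has Laplace transform $\hat f$ with $1+\hat f\ne0$ on $\{\Re z\ge0\}$, then $(1+\hat f)(1+\hat f_*)=1$ for some $f_*\in L^1(0,\infty)$. Consequently, for bounded measurable $\Theta$,
\begin{equation}\label{PW}
\sup_{s\ge0}|\Theta(s)|\le(1+\norm{f_*}_1)\,\sup_{s\ge0}\Bigl|\Theta(s)+\int_0^\infty f(r)\Theta(s+r)\,dr\Bigr|.
\end{equation}

For an eigenvalue $\mu$ of $\Sigma$ let $n_+(\mu):=\#\{j:\lambda_j>\mu\}$, $n_-(\mu):=\#\{j:\lambda_j<\mu\}$ and $n(\mu):=n_+(\mu)+n_-(\mu)$. Given an integer $k\ge0$, we call $\mu$ {\it $k$-regular} if
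$$n(\mu)\ge2k+3,\qquad\text{or}\qquad n(\mu)=2k+2\ \text{ and $n_+(\mu)$ is even}.$$
Thus the largest eigenvalue is $k$-regular exactly when $d-m\ge2k+2$. An eigenvalue fails to be $0$-regular exactly when it has multiplicity $d-1$, or has multiplicity $d-2$ and lies between the two remaining eigenvalues.

\section{Main Results}
\subsection{From the Two Formulas to the Gumbel Domain}

\begin{theo}\label{thA}
Let $w$ be a positive measurable function with $uw(u)\to\infty$ as $u\uparrow x_F$, and suppose that \eqref{T} and \eqref{D} hold.\\
a) If $d-m=1$ or $3\le d-m\le29$, then $F\in MDA(\Lambda,w)$.\\
b) If $d-m\ge30$, then there are $u_0<x_F$ and a set $E\subset(u_0,x_F)$ with
$$\int_{E\cap(u_0,u)}w(v)\,dv=o\Bigl(\int_{u_0}^uw(v)\,dv\Bigr),\qquad u\uparrow x_F,$$
such that \eqref{G} holds for all $x\ge0$ as $u\uparrow x_F$ outside $E$.\\
In contrast, if $d-m=2$, then every $F$ with $x_F<\infty$ satisfies the assumptions with $w=1/e_F$.
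\end{theo}

With the usual choice $w=1/e_F$ the tail formula alone suffices, and no upper bound on $d-m$ is needed. The constant need not be prescribed either.

\begin{theo}\label{thB}
Let $d-m\ne2$ and $e_F(u)/u\to0$ as $u\uparrow x_F$. The limit
$$\kappa:=\lim_{u\uparrow x_F}\frac{\Hb(u)}{K\,(e_F(u)/u)^a\,\Fb(u)}$$
exists in $(0,\infty)$ if and only if one of the following holds:\\
a) $F\in MDA(\Lambda,1/e_F)$, in which case $\kappa=1$;\\
b) $x_F<\infty$ and $\Fb(x_F-\cdot)$ is regularly varying at $0$ with some index $\gamma\ge0$, in which case $\kappa=(\gamma+1)^a\Gamma(\gamma+1)/\Gamma(\gamma+a+1)\ne1$.
\end{theo}

\begin{remark}
The number $29$ enters only through Lemma \ref{zeros}, which says that $(1+z)^a-1-az$ has no zero $z\ne0$ with $\Re z\ge0$ when $1<a\le29/2$. Numerically, a pair of zeros reaches the imaginary axis at $a\approx14.6$. We do not know whether the set $E$ is really needed for $d-m\ge30$.
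\end{remark}

\subsection{From the Gumbel Domain to the Density}
For an integer $k\ge0$, consider the property that $h,h',\ldots,h^{(k)}$ are functions on a left neighbourhood of $x_F$ and satisfy
\begin{equation}\label{Dk}
h^{(j)}(u)\sim(-1)^jw(u)^{j+1}\Hb(u),\qquad u\uparrow x_F,\quad 0\le j\le k .
\end{equation}
For $k=0$ this is \eqref{D}.

\begin{theo}\label{thC}
Fix $\Sigma$ and $k\ge0$.\\
a) Property \eqref{Dk} holds whenever $F\in MDA(\Lambda,w)$ and $x_F=\infty$ if and only if every positive eigenvalue of $\Sigma$ is $k$-regular.\\
b) It holds whenever $F\in MDA(\Lambda,w)$ and $x_F<\infty$ if and only if $d-m\ge2k+2$.\\
If the condition in a) or b) fails, then every $F_0\in MDA(\Lambda,w)$ with the corresponding kind of endpoint is tail equivalent to some $F$ with a $C^\infty$ density on $(0,x_F)$ for which $h^{(k)}/(w^{k+1}\Hb)$ is unbounded near $x_F$.
\end{theo}

\begin{korr}\label{corA}
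Let $d-m\le29$. Condition \eqref{G} is equivalent, for all $F$ and $w$, to the conjunction of $uw(u)\to\infty$, \eqref{T} and \eqref{D} if and only if $d-m\ge3$ and every positive eigenvalue of $\Sigma$ is $0$-regular.
\end{korr}

The next corollary describes what remains true of the density convergence in Corollary 3.2 of Hashorva (2010).

\begin{korr}\label{corB}
Let $F\in MDA(\Lambda,w)$, let $\X^{(1)},\X^{(2)},\ldots$ be independent copies of $\X$, and let $\Hb(b_n)=1/n$. For every $\Sigma$ with $m<d$, the law of $w(b_n)(\max_{i\le n}\norm{\X^{(i)}}-b_n)$ converges in total variation to $\Lambda(x)=\exp(-e^{-x})$. The densities converge locally uniformly if and only if \eqref{D} holds.
\end{korr}

{\bf Example 1.} (Distinct eigenvalues) Here $n(\mu)=d-1$ for all $\mu$, and $n_+(\lambda_2)=1$. Hence \eqref{G} always implies \eqref{Dk} exactly when $d\ge2k+4$. The equivalence in Corollary \ref{corA} holds for $4\le d\le30$. For $d=2$ the direct implication fails, and for $d=3$ both implications fail.

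\medskip
{\bf Example 2.} (Equicorrelation) Let $\Sigma$ have the eigenvalues $1,\mu,\ldots,\mu$ with $0<\mu<1$. In every dimension there is a radius with a smooth density, tail equivalent to the Chi distribution, for which \eqref{D} is false. For $d\ge3$ the failure is due to the smallest eigenvalue alone. Radii near $u/\sqrt\mu$ contribute a negligible part of $\Hb(u)$, yet they can dominate $h(u)$.

\section{Related Results and Proofs}
\subsection{The Angular Factor}
The density of a quadratic form on the sphere and its singularities at the eigenvalues are a classical subject; see von Neumann (1941) and Hillier (2001). We prove what we need.

\begin{lem}\label{ang}
i) The density $g$ is $C^\infty$ on $(0,\infty)$ outside the points $\sqrt{\lambda_j}$, and each of its derivatives is bounded on some interval $(0,\ve)$.\\
ii) For small $x>0$ we have $g(1-x)=x^{a-1}\psi(x)$, where $\psi$ is smooth at $0$ and $\psi(0)=K/\Gamma(a)$.\\
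iii) If $\mu>0$ is an eigenvalue, then $g^{(k)}$ is a bounded function near $\sqrt\mu$ if and only if $\mu$ is $k$-regular.
\end{lem}

{\bf Proof:} We may take $S^2=\sum\lambda_jU_j^2$. The critical points of this function on the sphere are the eigenvectors, so its law has a smooth density off the eigenvalues. By Lemma 2 of Cambanis et al.\ (1981), $1-S^2=ZT$, where $Z$ is $Beta(a,m/2)$ and $T=\sum_{j>m}(1-\lambda_j)V_j^2$, with $(V_j)_{j>m}$ uniform on the sphere of $\R^{d-m}$ and independent of $Z$. Since $T\ge1-\lambda_{m+1}$, the density of $1-S^2$ at small $y>0$ is
$$\frac{\Gamma(d/2)}{\Gamma(a)\Gamma(m/2)}\,y^{a-1}\,\E{T^{-a}(1-y/T)^{m/2-1}}.$$
Computing the volume of an ellipsoid in polar coordinates gives $\E{T^{-a}}=C_*$, and ii) follows. If $\Sigma$ has rank $r<d$, the same calculation at the null space shows that near $0$ the function $g(s)$ is $s^{r-1}$ times a smooth function. Otherwise $g$ vanishes near $0$. This proves i).

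For iii) write $n=n(\mu)$ and $n_\pm=n_\pm(\mu)$. Let $\rho$ be the density of $S^2-\mu$ multiplied by a smooth cut-off which equals $1$ near $0$ and has small support. The vector $(U_j:\lambda_j\ne\mu)\in\R^n$ has a smooth positive density near the origin, and $S^2-\mu$ is a quadratic form in it of signature $(n_+,n_-)$. No other critical points meet the cut-off. By stationary phase (H\"ormander (1983), Section 7.7),
$$\int e^{-i\xi y}\rho(y)\,dy=c\,|\xi|^{-n/2}e^{-i\pi(n_+-n_-)\,{\rm sgn}(\xi)/4}+O(|\xi|^{-n/2-1}),\qquad|\xi|\to\infty .$$
If $n\ge2k+3$, the Fourier transform of $\rho^{(k)}$ is integrable, so $\rho^{(k)}$ is bounded. If $n\le2k+1$, it is not square integrable, so $\rho^{(k)}$ is not bounded. If $n=2k+2$, it equals $c\,(i\,{\rm sgn}\,\xi)^{n_--1}/|\xi|+O(\xi^{-2})$. Restricted to $|\xi|>1$, the function $1/\xi$ is the transform of a bounded function, while $1/|\xi|$ is the transform of a function with a logarithmic singularity at $0$. Hence $\rho^{(k)}$ is bounded exactly when $n_-$, or equivalently $n_+$, is even. \QED

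Call $\Fb$ {\it rapid} if $x_F<\infty$, or if $\Fb(xu)/\Fb(u)\to0$ as $u\to\infty$ for every $x>1$. This holds if $e_F(u)/u\to0$, by Markov's inequality, and hence under \eqref{G}. It also holds if $\Hb/\Fb\to0$, because $\Fb(xu)\pk{S>1/x}\le\Hb(u)$.

\begin{lem}\label{transfer}
Let $\Fb$ be rapid, and let $\phi$ be measurable with $\phi(x)\sim x^p$ as $x\downarrow0$, where $p\ge0$. If $x_F=\infty$, let $\phi$ also be bounded. Then $\E{\phi(R/u-1);R>u}\sim u^{-p}M_p(u)$. In particular,
\begin{equation}\label{HM}
\Hb(u)\sim K\,u^{-a}M_a(u)/\Gamma(a+1).
\end{equation}
\end{lem}

{\bf Proof:} For $x_F<\infty$ the first claim is clear. For $x_F=\infty$ and $\ve>0$, summing over dyadic intervals gives
$$\E{(R/u)^p;R>(1+2\ve)u}=O(\Fb((1+2\ve)u))=o(\Fb((1+\ve)u)),$$
whereas $u^{-p}M_p(u)\ge\ve^p\Fb((1+\ve)u)$. So only $R/u-1\le2\ve$ matters on either side, and we let $\ve\downarrow0$. For \eqref{HM} apply this to a multiple of $\pk{S>1/(1+x)}$ and use Lemma \ref{ang} ii). \QED

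Together with \eqref{momG}, relation \eqref{HM} recovers the known fact that \eqref{G} implies \eqref{T}.

\subsection{Two Lemmas for the Converse}
Let $B$ be a positive function on a half-line such that $e^{\alpha s}B(s)$ is non-decreasing for some $\alpha>0$. Put
$$L:=\log B,\qquad x_s(\sigma):=\int_0^\sigma B(s+r)\,dr .$$
Suppose that for some $\delta>0$
\begin{equation}\label{har}
B(s+\delta)\le CB(s)\quad\text{for all large }s.
\end{equation}
Then for all large $s$ and all $r\ge0$
\begin{equation}\label{lin}
|L(s+r)-L(s)|\le C(1+r).
\end{equation}
By Helly's theorem, every sequence $s_n\to\infty$ has a subsequence along which $B(s_n+\cdot)/B(s_n)$ converges at each point of $\R$. We call such a limit $b$ a {\it profile}, and write $x^b_s(\sigma)$ for the corresponding integral. Profiles inherit the monotonicity and \eqref{lin}. By monotonicity, convergence to a continuous profile is locally uniform. For the same reason, a profile that agrees almost everywhere with a continuous function agrees with it everywhere.

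For $q>-1$, $q\ne0$, let
$$j_q(\beta):=\int_0^\infty\Bigl(\int_0^\sigma e^{\beta r}dr\Bigr)^qe^{-\sigma}d\sigma,\qquad\text{so that}\quad j_q(0)=\Gamma(q+1).$$
The function $j_q^{1/q}$ is an increasing bijection onto $(0,\infty)$, from $\R$ if $q<0$ and from $(-\infty,1/q)$ if $q>0$. In the latter case $j_q=\infty$ on $[1/q,\infty)$. The next proof adapts the extremal argument familiar from the Choquet--Deny theorem.

\begin{lem}\label{merc}
Let $e^{\alpha s}B(s)$ be non-decreasing, and suppose that
$$J(s):=\int_0^\infty\bigl(x_s(\sigma)/B(s)\bigr)^qe^{-\sigma}d\sigma\to j_q(\beta)\in(0,\infty),\qquad s\to\infty .$$
Then $B(s+r)/B(s)\to e^{\beta r}$ locally uniformly in $r$.
\end{lem}

{\bf Proof:} With $y(\sigma)=(1-e^{-\alpha\sigma})/\alpha$ we have $x_s(\sigma)\ge B(s)y(\sigma)$, and $x_s(\sigma)\ge B(s+\delta)y(\sigma-\delta)$ for $\sigma>\delta$. For $q>0$ this gives $J(s)\ge c(B(s+\delta)/B(s))^q$. For $q<0$ it gives
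$$J(s)\le\int_0^\delta y(\sigma)^q\,d\sigma+C\bigl(B(s+\delta)/B(s)\bigr)^q .$$
Taking $\delta$ small, we obtain \eqref{har} in both cases.

Now fix any $\delta>0$ and let $e^{\beta_+\delta}$ be the upper limit of $B(s+\delta)/B(s)$. Choose $s_n\to\infty$ realising it and yielding a profile $b$. Put $\rho_n:=\sup_{s\ge s_n}B(s+\delta)/B(s)$, so that $\rho_n\to e^{\beta_+\delta}$ and $x_{s_n+\delta}\le\rho_nx_{s_n}$. Then
$$\int_0^\infty\frac{|(\rho_nx_{s_n}(\sigma))^q-x_{s_n+\delta}(\sigma)^q|}{B(s_n)^q}\,e^{-\sigma}d\sigma
=\Bigl|\rho_n^qJ(s_n)-\frac{B(s_n+\delta)^q}{B(s_n)^q}J(s_n+\delta)\Bigr|\to0 .$$
By Fatou's lemma $x^b_\delta=e^{\beta_+\delta}x^b_0$. Hence $e^{-\beta_+r}b(r)$ is $\delta$-periodic almost everywhere on $(0,\infty)$, and its essential infimum there is positive. At a point $r$ where this infimum is nearly attained,
$$x^b_r(\sigma)/b(r)\ge(1-\ve)\int_0^\sigma e^{\beta_+v}dv,\qquad\sigma>0 .$$
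Let $n\to\infty$ in $J(s_n+r)$, using Fatou's lemma if $q>0$ and domination by $y^q$ if $q<0$. We get $j_q(\beta)^{1/q}\ge(1-\ve)j_q(\beta_+)^{1/q}$, so $\beta_+\le\beta$.

It follows that $B(s+r)\le Ce^{(\beta+\ve)r}B(s)$ for large $s$ and $r\ge0$. Since $q\beta<1$ when $q>0$, dominated convergence is now available for both signs of $q$. Repeating the argument with the lower limit $e^{\beta_-\delta}$ and the essential supremum gives $\beta_-\ge\beta$. Local uniformity follows from monotonicity. \QED

\begin{lem}\label{zeros}
For $1<a\le29/2$ the function
$$Q_a(z):=\frac{(1+z)^a-1-az}{z^2(1+z)^{a-2}},\qquad Q_a(0):=\frac{a(a-1)}2,$$
has no zero in $\{\Re z\ge0\}$.
\end{lem}

{\bf Proof:} We have $Q_2\equiv1$, and $Q_a(z)\to1$ as $|z|\to\infty$, locally uniformly in $a>1$. By the argument principle it suffices to exclude zeros $z=i\theta$, $\theta>0$, for all real $a\in(1,29/2]$.

Suppose that $(1+i\theta)^a=1+ia\theta$, and put $\Psi:=a\arctan\theta$ and $\omega:=\arctan(a\theta)$. By concavity $\Psi>\omega$, so comparing arguments gives $\Psi\ge2\pi+\omega$. Also $\tan\omega=a\theta\ge\Psi$. These two inequalities give in turn $\omega>1.41$, $\Psi>7.69$, $\omega>1.44$ and $\Psi>7.72$. Comparing moduli gives $f(\Psi/a)=0$, where
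$$f(\varphi):=-\frac{2\Psi}{\varphi}\log\cos\varphi-\log\Bigl(1+\Psi^2\,\frac{\tan^2\varphi}{\varphi^2}\Bigr),\qquad0<\varphi<\pi/2 .$$
From $-\log\cos\varphi\le\frac12\varphi\tan\varphi$ and $\cot\varphi\le1/\varphi$ we get $f'(\varphi)\ge(\Psi/\varphi-2)\tan\varphi>0$. Hence $f(\Psi/14.5)\le0$, that is,
$$(1+v)^{14.5}\le1+14.5^2\,v\qquad\text{for }v=\tan^2(\Psi/14.5)>0.347 .$$
By convexity the same inequality then holds at $v=0.347$. But there the left side exceeds $75$ and the right side is below $74$. \QED

\subsection{Proofs of the Main Results}
\textsc{Proof of Theorem} \ref{thA}
If $d-m=2$ and $x_F<\infty$, Lemmas \ref{ang} and \ref{transfer} give $\Hb(u)\sim KM_1(u)/u$ and $h(u)\sim K\Fb(u)/u$. This is the last assertion. From now on $q:=a-1\ne0$.

\medskip
{\it Step 1: An integral equation.} By \eqref{T} we have $\Hb/\Fb\to0$, so $\Fb$ is rapid. Put $G(u):=u^a\Hb(u)/K$. Relations \eqref{HM}, \eqref{T} and \eqref{D} give
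$$G\sim\I^a\Fb,\qquad G\sim w^{-a}\Fb,\qquad -G'/G=h/\Hb-a/u\sim w\sim(\Fb/G)^{1/a}.$$
Thus $s=-\log G(u)$ is an increasing, locally bi-Lipschitz map from a left neighbourhood of $x_F$ onto a half-line. Let $u=t(s)$ be its inverse, and define $B$ by
\begin{equation}\label{defB}
\Fb(t(s))=e^{-s}B(s)^{-a}.
\end{equation}
Then $e^{s/a}B(s)$ is non-decreasing and right-continuous, $B(s)\sim1/w(t(s))$, and $t'\sim B$ almost everywhere. In particular $t(s+\sigma)-t(s)\sim x_s(\sigma)$ uniformly in $\sigma>0$. Changing variables in $G\sim\I^a\Fb$ yields
\begin{equation}\label{main}
J^*(s):=\int_0^\infty\Bigl(\frac{x_s(\sigma)}{B(s+\sigma)}\Bigr)^qe^{-\sigma}d\sigma\to\Gamma(a).
\end{equation}
Unlike in Lemma \ref{merc}, the denominator depends on $\sigma$, so the comparison argument used there does not apply directly. Since $t'\sim B=o(t)$, we have $\log t(s)=o(s)$, and therefore
\begin{equation}\label{drift}
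\limsup_{s\to\infty}L(s)/s\le0 .
\end{equation}
For a) it suffices to prove that $B(s+r)/B(s)\to1$ locally uniformly. Indeed, then $t(s+r)=t(s)+(r+o(1))/w(t(s))$, and \eqref{G} follows from \eqref{defB} and the monotonicity of $\Fb$.

\medskip
{\it Step 2: Proof of \eqref{har}.} First let $a>1$. Monotonicity gives
\begin{equation}\label{dom}
x_s(\sigma)/B(s+\sigma)\le y(\sigma):=a(e^{\sigma/a}-1).
\end{equation}
Choose $\delta$ so small that $\int_0^\delta y^q<\Gamma(a)(1-e^{-\delta})$, and put $\eta(s):=x_s(\delta)/B(s+\delta)$. Splitting the integral at $\delta$,
$$J^*(s)\le\int_0^\delta y^q+e^{-\delta}\int_0^\infty\Bigl(\frac{x_{s+\delta}(\sigma)}{B(s+\delta+\sigma)}+\eta(s)e^{\sigma/a}\Bigr)^qe^{-\sigma}d\sigma .$$
If $\eta(s_n)\to0$ along some $s_n\to\infty$, then by \eqref{dom} the last integral is $J^*(s_n+\delta)+o(1)$. This contradicts \eqref{main} and the choice of $\delta$. Hence $B(s)\le C\int_{s-\delta}^sB$ for large $s$. For $0<\delta'<\delta$, \eqref{dom} now gives
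$$B(s)\le Cy(\delta')B(s)+Cy(\delta)B(s-\delta').$$
Taking $\delta'$ small proves \eqref{har}.

Now let $a=1/2$, $u=t(s)$, $l=B(s)$ and $0<\eta\le1$. By \eqref{hform} and Lemma \ref{ang} ii),
$$h(u)\ge c\,(u\eta l)^{-1/2}\,\pk{u<R\le u+\eta l},$$
while $h(u)\sim K(ul)^{-1/2}\Fb(u)$ by \eqref{T} and \eqref{D}. So for a small fixed $\eta$ and almost all large $s$ we have $\Fb(u+\eta l)\ge\Fb(u)/2$. On $[u,u+\eta l]$ it follows that $(G/\Fb)^2\le4l$, and thus $-\log G$ increases there by at least $\eta/5$. Hence $B(s+\eta/5)\le4B(s)$. By right-continuity this holds for all large $s$.

\medskip
{\it Step 3: Equations for the profiles.} We may pass to the limit in \eqref{main}. Domination comes from \eqref{dom} if $a>1$, and from $B(s+\sigma)/x_s(\sigma)\le C/\min(\sigma,1)$ if $a=1/2$. Given a profile $b$, put $\tau(r):=\int_0^rb$, and define functions on $(\tau(-\infty),\infty)$ by
$$G_b(\tau(r)):=e^{-r},\qquad f_b(\tau(r)):=e^{-r}b(r)^{-a},$$
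both being zero from $\tau(\infty)$ on. The limiting equation is $G_b=\I^af_b$. Note that $-G_b'(\tau(r))=e^{-r}/b(r)$ almost everywhere.

Let $a=1/2$. The function $f_b$ decreases to zero, so $f_b=\I^1\nu$ almost everywhere for a measure $\nu$. Then $-G_b'=\I^{1/2}\nu$, and hence $\I^{1/2}(-G_b')=f_b$ almost everywhere. That is,
$$\int_0^\infty x_r^b(\sigma)^{-1/2}e^{-\sigma}d\sigma=\Gamma(1/2)\,b(r)^{-1/2}.$$
The left side is continuous in $r$, so this holds at $r=0$. As the profile was arbitrary, dominated convergence shows that $J(s)\to\Gamma(1/2)=j_{-1/2}(0)$ in Lemma \ref{merc}. That lemma settles the case $d-m=1$.

From now on $a>1$. Then $-G_b'=\I^qf_b$ almost everywhere, that is,
\begin{equation}\label{prof}
\frac1{b(s)}=\frac1{\Gamma(q)}\int_0^\infty x^b_s(\sigma)^{q-1}\,b(s+\sigma)^{-q}e^{-\sigma}d\sigma .
\end{equation}
Locally uniformly in $s$, the integrand is at most $C(1+\sigma^{q-1})e^{-\sigma/a}$. Since $b$ has at most countably many discontinuities, the right side is continuous. Thus every profile is continuous and satisfies \eqref{prof} for all $s$.

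\medskip
{\it Step 4: The function $B$ is nearly constant at most thresholds.} Let $\sigma$ be $Gamma(a,1)$ distributed, and put
$$W_s:=\frac{x_s(\sigma)}{\sigma B(s+\sigma)},\qquad V_s:=\frac1\sigma\int_0^\sigma L(s+r)\,dr-L(s+\sigma).$$
By Jensen's inequality $W_s^q\ge e^{qV_s}\ge1+qV_s$, and \eqref{main} says that $\E{W_s^q}\to1$. Hence
$$0\le\Delta(s):=\E{W_s^q-1-qV_s}=o(1)-q\E{V_s}.$$
The integral of $V_s$ over $s\in[s_0,T]$ telescopes. By \eqref{lin} it equals
$$\frac1\sigma\int_0^\sigma\Bigl(\int_{s_0+r}^{s_0+\sigma}L-\int_{T+r}^{T+\sigma}L\Bigr)dr=\frac\sigma2\,(L(s_0)-L(T))+O(\sigma+\sigma^2).$$
Therefore $\int_{s_0}^T\Delta=\frac12qa\,L(T)+o(T)$. By \eqref{drift} and $\Delta\ge0$, this is $o(T)$. Consequently $\Delta(s)\to0$ outside a set of density zero.

Let $b$ be a profile along a sequence with $\Delta(s_n)\to0$. By Fatou's lemma, equality holds for $b$ in Jensen's inequality for almost every $\sigma$. So $b=1$ on $[0,\infty)$. Thus $B(s+r)/B(s)\to1$ locally uniformly in $r\ge0$ as $s\to\infty$ outside the exceptional set. Since $ds/du\sim w(u)$, this proves b).

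\medskip
{\it Step 5: Nearly constant profiles are constant.} Let $1<a\le29/2$. Put
$$\Theta(s):=L(s)-\int_0^\infty L(s+r)e^{-r}dr,$$
and define $\Theta_b$ likewise from $\log b$. Since $(L-\Theta)'=-\Theta$,
\begin{equation}\label{incr}
L(s+r)-L(s)=\Theta(s+r)-\Theta(s)-\int_0^r\Theta(s+v)\,dv .
\end{equation}
We claim that there is $\ve_0>0$ such that no profile has $\ve:=\sup_{s\ge0}|\Theta_b(s)|\in(0,\ve_0]$.

Fix $s\ge0$ and put $\ell(r):=\log(b(s+r)/b(s))$. By \eqref{incr} applied to $b$, we have $|\ell(r)|\le(2+r)\ve$ for $r\ge0$. With $\sigma$ now $Gamma(q,1)$ distributed, \eqref{prof} reads
$$\boldsymbol{E}\Bigl\{\Bigl(\frac1\sigma\int_0^\sigma e^{\ell(r)}dr\Bigr)^{q-1}e^{-q\ell(\sigma)}\Bigr\}=1 .$$
Expand to first order in $\ell$. The remainder inside the expectation is at most $C\ve^2(2+\sigma)^2e^{C\ve(2+\sigma)}$. For small $\ve$ we obtain, uniformly in $s$ and $b$,
$$\int_0^\infty p(r)\ell(r)\,dr=O(\ve^2),\qquad p(r):=\frac{q-1}{\Gamma(q)}\int_r^\infty v^{q-2}e^{-v}dv-\frac{q\,r^{q-1}e^{-r}}{\Gamma(q)} .$$
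The kernel $p$ is integrable, decays exponentially, and has integral $-1$. Inserting \eqref{incr} gives
$$\Theta_b(s)+\int_0^\infty f(r)\Theta_b(s+r)\,dr=O(\ve^2),\qquad f(r):=p(r)-\int_r^\infty p .$$
The Laplace transforms satisfy
$$1+\hat p(z)=1+\frac{1-(1+z)^{1-q}}z-\frac q{(1+z)^q},\qquad1+\hat f(z)=\frac{1+z}z\,(1+\hat p(z))=Q_a(z).$$
Lemma \ref{zeros} and \eqref{PW} yield $\ve\le C\ve^2$, with $C$ depending only on $a$. This proves the claim.

\medskip
{\it Step 6: Conclusion.} We use a last exit argument of the kind standard for asymptotic pseudotrajectories; see Bena\"im and Hirsch (1996). By Step 4 and \eqref{lin}, there are $s_n\to\infty$ with $\Theta(s_n+\cdot)\to0$ locally uniformly on $[0,\infty)$. Suppose that $\limsup|\Theta|>\ve$ for some $\ve\in(0,\ve_0]$. Then
$$s_n':=\sup\{s\le s_n:|\Theta(s)|>\ve\}\to\infty .$$
Take a profile $b$ along $s_n'$. By Step 3 and \eqref{lin}, $\Theta(s_n'+\cdot)$ converges locally uniformly to the continuous function $\Theta_b$. The definition of $s_n'$ gives $|\Theta_b(0)|\ge\ve$. For fixed $r>0$, the point $s_n'+r$ lies in $(s_n',s_n]$ or in $[s_n,s_n+r]$, so $|\Theta_b(r)|\le\ve$. This contradicts Step 5. Hence $\Theta(s)\to0$, and \eqref{incr} gives $B(s+r)/B(s)\to1$ locally uniformly. \QED

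\textsc{Proof of Theorem} \ref{thB}
The tail $\Fb$ is rapid, so \eqref{HM} holds. Sufficiency and the values of $\kappa$ follow from \eqref{momG} and \eqref{momW}.

For necessity let $t$ be the inverse of $-\log M_1$, and put $B(s):=e_F(t(s))$ and $q:=a-1$. Then $t'=B$ almost everywhere, and $e^sB(s)=1/\Fb(t(s))$ is non-decreasing. At $u=t(s)$, with $J$ as in Lemma \ref{merc},
$$M_a(u)=a\int_0^\infty x_s(\sigma)^qe^{-s-\sigma}d\sigma=a\,\Fb(u)\,e_F(u)^aJ(s).$$
Thus $J(s)\to\kappa\Gamma(a)$. The lemma gives $B(s+r)/B(s)\to e^{\beta r}$, where $\beta=0$ exactly when $\kappa=1$. Since $t'=o(t)$, relation \eqref{drift} holds again, so $\beta\le0$. If $\beta=0$, then \eqref{G} with $w=1/e_F$ follows as in Step 1 above. If $\beta<0$, then $x_F<\infty$ and $x_F-t(s)=\int_s^\infty B\sim B(s)/|\beta|$. So $e_F(u)\sim|\beta|(x_F-u)$, and Karamata's theorem gives b) with $\gamma=1/|\beta|-1\ge0$. \QED

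\textsc{Proof of Theorem} \ref{thC}
Assume the stated condition on $\Sigma$, so that $a\ge k+1$. For $j\le k$, Lemma \ref{ang} shows that $g^{(j)}$ is bounded on $(0,\infty)$ in case a). In case b) it is bounded near $1$, and only such arguments occur in \eqref{hform}. Hence
$$h^{(j)}(u)=u^{-j-1}\E{\phi_j(R/u-1);R>u},$$
where, as $x\downarrow0$,
$$\phi_j(x):=\frac{g^{(j)}(1/(1+x))}{(1+x)^{j+1}}\sim\frac{(-1)^jK\,x^{a-1-j}}{\Gamma(a-j)}.$$
Lemma \ref{transfer} and \eqref{momG} give $h^{(j)}\sim(-1)^jw^{j+1}K(uw)^{-a}\Fb$, which is \eqref{Dk}.

Conversely, let $\mu>0$ be an eigenvalue that is not $k$-regular, with $\mu=1$ in case b). We may take $w$ continuous. For an integrable $f$ put $h_f(u):=\int g(u/r)r^{-1}f(r)\,dr$. If $f$ is smooth on $(0,x_F)$ and zero beyond, then $h_f$ is smooth near $x_F$. To see this, split $f$ by a cut-off into a smooth part vanishing near $x_F$, for which $h_f$ is a multiplicative convolution with a smooth function, and a part supported so close to $x_F$ that $u/r$ avoids the singular points of $g$. The same splitting justifies the termwise differentiation below.

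Take a smooth $f_0\ge0$ of mass at most $1/2$ whose tail is equivalent to $\Fb_0$. We construct $f_n=f_{n-1}+\ve_n\nu_n$ and points $u_n\to x_F$ inductively, each $\nu_n$ being a smooth probability density. First choose $r_n$, with $r_n\uparrow x_F$, such that no $u_i/r_n$ with $i<n$ is a singular point of $g$. Next choose a small compact neighbourhood $N_n\subset(0,x_F)$ of $r_n$ and $0<\ve_n\le2^{-n-1}\Fb_0(\max N_n)$ such that
$$\ve_n|h_\nu^{(k)}(u_i)|\le2^{-n}w(u_i)^{k+1},\qquad i<n,$$
for every probability density $\nu$ on $N_n$. As $\nu$ concentrates at $r_n$, the function $h_\nu^{(k)}$ converges in the sense of distributions to $r_n^{-k-1}g^{(k)}(\cdot/r_n)$. By Lemma \ref{ang} iii), these functions cannot remain uniformly bounded on any neighbourhood of $\sqrt\mu\,r_n$. So we can choose a smooth $\nu_n$, and $u_n$ as close to $\sqrt\mu\,r_n$ as we wish, with
$$|h_{f_n}^{(k)}(u_n)|\ge(n+1)\,w(u_n)^{k+1}.$$
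Complete $f_0+\sum\ve_n\nu_n$ to a probability density by adding a smooth bump near $0$, which does not affect $h$ near $x_F$. The resulting $F$ satisfies $\Fb\sim\Fb_0$, and $|h^{(k)}(u_n)|\ge n\,w(u_n)^{k+1}$ for large $n$. As $\Hb\le1$, the proof is complete. \QED

\textsc{Proof of Corollary} \ref{corA}
Sufficiency follows from Theorem \ref{thA} a), Theorem \ref{thC} with $k=0$, and \eqref{HM}. If $d-m=2$, the converse implication fails by Theorem \ref{thA}. In all other excluded cases some positive eigenvalue is not $0$-regular, and the direct implication fails by Theorem \ref{thC}. \QED

\textsc{Proof of Corollary} \ref{corB}
Put $Z=w(u)(R-u)$. For fixed $N$, \eqref{hform}, Lemma \ref{ang} ii) and \eqref{T} give
$$\frac{h(u)}{w(u)\Hb(u)}\ge\frac{1+o(1)}{\Gamma(a)}\,\E{Z^{a-1}\boldsymbol{1}(Z<N)\mid R>u}.$$
Given $R>u$, the variable $Z$ converges weakly to a unit exponential. Letting $N\to\infty$, we get $\liminf h/(w\Hb)\ge1$.

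By \eqref{T} we have $H\in MDA(\Lambda,w)$. Hence, with $v=b_n+x/w(b_n)$, the density of the normalised maximum at $x$ is
$$\frac{nH(v)^{n-1}h(v)}{w(b_n)}=(1+o(1))\,\Lambda'(x)\,\frac{h(v)}{w(v)\Hb(v)},$$
locally uniformly in $x$. Its lower limit is at least $\Lambda'(x)$, and Scheff\'e's argument gives convergence in total variation. The last assertion follows from the same display, since the points $v$ with $|x|\le1$ and $n$ large cover a left neighbourhood of $x_F$. \QED

\begin{thebibliography}{99}
\bibitem{} Balkema, A.A., and de Haan, L. (1974) Residual life time at great age. {\it Ann. Probab.} {\bf 2}, 792--804.
\bibitem{} Bena\"im, M., and Hirsch, M.W. (1996) Asymptotic pseudotrajectories and chain recurrent flows, with applications. {\it J. Dynam. Differential Equations} {\bf 8}, 141--176.
\bibitem{} Berman, S.M. (1992) {\it Sojourns and Extremes of Stochastic Processes.} Wadsworth \& Brooks/Cole.
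\bibitem{} Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987) {\it Regular Variation.} Cambridge University Press.
\bibitem{} Cambanis, S., Huang, S., and Simons, G. (1981) On the theory of elliptically contoured distributions. {\it J. Multivariate Anal.} {\bf 11}, 368--385.
\bibitem{} de Haan, L. (1971) A form of regular variation and its application to the domain of attraction of the double exponential distribution. {\it Z. Wahrsch. Verw. Gebiete} {\bf 17}, 241--258.
\bibitem{} Geluk, J.L. (1996) On the domain of attraction of $\exp(-\exp(-x))$. {\it Statist. Probab. Lett.} {\bf 31}, 91--95.
\bibitem{} Gripenberg, G., Londen, S.-O., and Staffans, O. (1990) {\it Volterra Integral and Functional Equations.} Cambridge University Press.
\bibitem{} Hashorva, E. (2010) Asymptotics of the norm of elliptical random vectors. {\it J. Multivariate Anal.} {\bf 101}, 926--935. Cited from arXiv:0812.4105.
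\bibitem{} Hashorva, E. (2015) Extremes of aggregated Dirichlet risks. {\it J. Multivariate Anal.} {\bf 133}, 334--345. Cited from arXiv:1404.3304.
\bibitem{} Hashorva, E., and Pakes, A.G. (2010) Tail asymptotics under beta random scaling. {\it J. Math. Anal. Appl.} {\bf 372}, 496--514. Cited from arXiv:0812.0881.
\bibitem{} Hashorva, E., Pakes, A.G., and Tang, Q. (2010) Asymptotics of random contractions. {\it Insurance Math. Econom.} {\bf 47}, 405--414. Cited from arXiv:1008.0126.
\bibitem{} Hillier, G. (2001) The density of a quadratic form in a vector uniformly distributed on the $n$-sphere. {\it Econometric Theory} {\bf 17}, 1--28.
\bibitem{} H\"ormander, L. (1983) {\it The Analysis of Linear Partial Differential Operators I.} Springer.
\bibitem{} H\"usler, J., Liu, R., and Singh, K. (2002) A formula for the tail probability of a multivariate normal distribution and its applications. {\it J. Multivariate Anal.} {\bf 82}, 422--430.
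\bibitem{} Resnick, S.I. (2008) {\it Extreme Values, Regular Variation and Point Processes.} Springer.
\bibitem{} von Neumann, J. (1941) Distribution of the ratio of the mean square successive difference to the variance. {\it Ann. Math. Statist.} {\bf 12}, 367--395.
\end{thebibliography}

\end{document}
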